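# Control of Condorcet Voting on Restricted Domains: A Generic Algorithm and Two Dichotomies

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give an algorithm that lists all dominance relations obtainable from an election by deleting or adding voters. It runs in polynomial time whenever these relations have bounded VC dimension, and it needs no description of the structure of the election. We derive two dichotomies for hereditary classes of preference domains. The first concerns closed Condorcet domains, which include all maximal ones, and the goal of making an alternative a Condorcet winner or uncovered. If the class omits some caterpillar domain, then control by deleting or adding voters can be solved, and its solutions counted, in polynomial time. Otherwise these problems are NP-hard and #P-hard, respectively. The second dichotomy concerns arbitrary domains, with the winning condition given in the input as a Boolean circuit on the dominance relation. Here control by deleting voters is polynomial if only boundedly many majority comparisons can be set independently, and NP-hard otherwise. We also show that ordered binary decision diagrams can need exponential size on the tractable side of both dichotomies.

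## 1 Introduction

The organizer of an election can often influence its result without changing any ballot, simply by deciding who takes part. Bartholdi, Tovey and Trick [4] proposed computational hardness as a protection against such *control*. They proved that it is NP-hard to make a given alternative a Condorcet winner by deleting or adding few voters. Berghammer and Schnoor [5] proved the same for deletion when the uncovered alternatives win. They also argued that this protection is weak. They specified the problem in relation algebra and left it to the binary decision diagrams (BDDs) of the RelView tool to find whatever makes an instance easy. Their approach raises two questions:

- Which structure in the votes makes control easy?
- Can a single method exploit that structure without being told about it?

The first question has mostly been studied one domain at a time. Voter control of Condorcet voting is polynomial for single-peaked [7] and single-crossing [13] preferences, and counting variants are treated in [20]. Deletion is also polynomial for two-crossing preferences [8]. The work closest to ours is that of Faliszewski, Karpov and Obraztsova [11]. They showed that election problems typically stay NP-hard for group-separable preferences, and gave faster algorithms when the decomposition tree is shallow. Other large families, such as the peak-pit domains, have received little computational attention (see [10]). Dichotomies like those of [12] range over voting rules. Ours range over domains.

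For the second question we give an algorithm that reads the voters one by one, as an ordered BDD does. A BDD merges partial solutions that behave identically. Our algorithm discards partial solutions that are *linearly dependent* on ones that are no more expensive. For every election it lists all attainable dominance relations, each with a cheapest way to attain it. The running time is $L^{O(\delta+1)}$, where $L$ is the input length and $\delta$ is the VC dimension of the family of attainable relations (Theorem 3.1).

This algorithm answers the first question in two settings. Both concern *hereditary* classes of domains, that is, classes that are stable under removing and renaming alternatives.

- For *closed Condorcet domains* and either winning condition of [5], there is exactly one obstruction, the family of caterpillar group-separable domains. If the class omits one of them, control by deleting or adding voters is polynomial, also with prices and in the counting version. If it contains all of them, control is NP-hard and counting is #P-hard (Theorem 5.1). The tractable side includes all peak-pit elections. On closed domains, unpriced deletion is even fixed-parameter tractable in the size of the largest caterpillar (Theorem 4.2).
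- For *arbitrary domains*, we let the winning condition be part of the input, as it is for a general-purpose tool. Deletion is then polynomial if only boundedly many majority comparisons can be set independently, and NP-hard otherwise (Theorem 6.1).

So, unless P = NP, one algorithm is polynomial in every tractable case of these two settings. Building an ordered BDD for the family of successful voter sets does not achieve this, whatever variable order is used (Theorem 7.1).

Several ingredients are known. Propagating a basis from layer to layer comes from weighted automata and identity testing [16, 19], and keeping a cheapest basis comes from [6]. The link between VC dimension and low-degree polynomials can be found in [18]. We do not claim hardness on caterpillars as new: the idea of encoding set systems in such ballots is due to [11]. To our knowledge, the listing theorem and the two classifications have not appeared before.

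## 2 Preliminaries on Elections and Domains

An *election* consists of a finite set $A$ of alternatives, a set $N=\{1,\dots,n\}$ of voters, and one *ballot*, a linear strict order on $A$, for each voter. The *margin* of a pair $(a,b)$ is the number of voters who rank $a$ above $b$ minus the number who rank $b$ above $a$. The *dominance relation* $C\subseteq A^2$ consists of the pairs with positive margin. We write $C_{a,b}$ for $(a,b)\in C$.

An alternative is a *Condorcet winner* if it dominates all others. We say that $b$ *covers* $a$ if $C_{b,a}$ holds and $C_{c,b}$ implies $C_{c,a}$ for all $c$. An alternative is *uncovered* if nothing covers it. If $C$ is transitive, then covering coincides with $C$, so uncovered means undominated.

*Control by deleting voters* asks, for an election, an alternative $a^*$ and a number $k$, whether $a^*$ wins after at most $k$ voters are removed. In *control by adding voters*, at most $k$ voters from a given pool may join. In the *priced* versions each such action has a price, written in binary, and $k$ bounds the total price. The *counting* versions ask for the number of successful sets of exactly $k$ voters. When we speak of *the two winning conditions*, we mean being a Condorcet winner and being uncovered.

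A *domain* $D$ is a non-empty set of ballots on $A$. An election is *over* $D$ if all its ballots, including those of the pool, belong to $D$. Repetitions are allowed. Let $D^{\mathrm{maj}}$ be the set of dominance relations of the elections over $D$ with an odd number of voters. Then $D$ is a *Condorcet domain* if all members of $D^{\mathrm{maj}}$ are transitive, and it is *closed* if $D^{\mathrm{maj}}=D$. Every Condorcet domain is contained in a closed one, and in particular the maximal ones are closed [15, Lemma 2.1].

A class $\mathcal D$ of domains is *hereditary* if it is stable under renaming alternatives and under restricting a domain to a non-empty subset of its alternatives. Restrictions of closed domains are closed. A *$\mathcal D$-election* is an election over some member of $\mathcal D$. Our algorithms are not given that member, and our reductions produce only $\mathcal D$-elections.

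A family $\mathcal F$ of sets *shatters* $J$ if its *traces* $F\cap J$, for $F\in\mathcal F$, include every subset of $J$. Its *VC dimension* is the largest size of a shattered set. By the Sauer–Shelah lemma [17], a family of VC dimension at most $d$ has at most $(\mathrm e|J|/d)^d$ traces on $J$ whenever $|J|\ge d\ge1$.

**Definition 2.1.** For $E\subseteq A^2$, let $\mu(D,E)$ be the largest size of a subset of $E$ that is shattered by $D^{\mathrm{maj}}$. Let $E_a$ consist of the pairs $(a,b)$ and $(b,a)$ with $b\ne a$. The *McGarvey number* and the *local McGarvey number* of $D$ are
$$\mu(D)=\mu(D,A^2),\qquad \lambda(D)=\max_{a\in A}\mu(D,E_a).$$

The name refers to McGarvey's theorem [14], by which unrestricted voters can set all majority comparisons independently. The definition uses only odd elections. The next lemma shows that ties cost only a constant factor.

**Lemma 2.1.** *The dominance relation of a non-empty election over $D$ is the intersection of two members of $D^{\mathrm{maj}}$. If $d\ge\max\{1,\mu(D,E)\}$, then the dominance relations of all elections over $D$ shatter no subset of $E$ of size $10d$.*

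*Proof.* For an odd number of voters the first claim is trivial. For an even number, fix a voter. Let $C'$ be the dominance relation after deleting this voter, and $C''$ the one after duplicating this voter. All margins are even, so a non-zero margin keeps its sign under both operations. A zero margin between distinct alternatives becomes $1$ under one operation and $-1$ under the other. Hence $C=C'\cap C''$.

On a subset of $E$ of size $10d$, the family $D^{\mathrm{maj}}$ has at most $(10\mathrm e)^d$ traces. Allowing for the empty election, all dominance relations together have at most $1+(100\mathrm e^2)^d<2^{10d}$ traces. ∎

In particular, every election over a closed domain has a transitive dominance relation. On such a domain, both winning conditions for $a^*$ depend only on $C\cap E_{a^*}$.

## 3 A Linear-algebraic Model of Control

We first put the different control problems into a common form.

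**Definition 3.1.** A *control scheme* consists of a set $E\subseteq A^2$ and, for each voter, a non-empty list of *options*. An option $o$ is a ballot or an abstention, together with an integer *price* and a rational *weight* $w(o)$. Its contribution to the margins is a vector $v(o)\in\{-1,0,1\}^E$.

A *plan* $\sigma$ selects one option for each voter. Its price is the sum of the selected prices, and its weight $w(\sigma)$ is the product of the selected weights. With $M(\sigma)$ denoting the sum of the selected vectors, its *outcome* is
$$C(\sigma)=\{u\in E\mid M(\sigma)_u>0\}.$$
We write $\mathcal R$ for the set of all outcomes, $\delta$ for the VC dimension of $\mathcal R$, and $L$ for the encoding length of the scheme.

A *partial plan* selects options for the first $i$ voters. Its price and margin vector are defined in the same way. For $t\ge0$ let
$$I_t=\{(J,z)\mid J\subseteq E,\ |J|\le t,\ z\in\{-n,\dots,n\}^J\}.$$
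This set has size $L^{O(t)}$. We represent a partial plan $\sigma$ by the vector $\Phi_t(\sigma)\in\{0,1\}^{I_t}$ with
$$\Phi_t(\sigma)_{J,z}=1\iff M(\sigma)|_J=z.$$
If $\sigma o$ denotes the extension of $\sigma$ by an option $o$ of the next voter, then
$$\Phi_t(\sigma o)_{J,z}=\Phi_t(\sigma)_{J,\;z-v(o)|_J},$$
where entries with an index outside $I_t$ are read as $0$. So there is a linear map $T_o$, independent of $\sigma$, such that
$$\Phi_t(\sigma o)=T_o\,\Phi_t(\sigma).\tag{1}$$
All linear algebra below is over $\mathbb Q$.

**Lemma 3.1.** *In time $L^{O(t+1)}$ one can compute the vector $\sum_\sigma w(\sigma)\Phi_t(\sigma)$, summed over all plans, and a set $B$ of at most $|I_t|$ plans with the following property. For every plan $\sigma$, the vector $\Phi_t(\sigma)$ is a linear combination of vectors $\Phi_t(\tau)$, where $\tau\in B$ and $\tau$ is no more expensive than $\sigma$.*

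*Proof.* We construct sets $B_i$ that have this property for the partial plans of length $i$. The set $B_0$ contains only the empty partial plan. Given $B_{i-1}$, form all $\tau o$ with $\tau\in B_{i-1}$ and $o$ an option of voter $i$. Scan them by non-decreasing price, and put one into $B_i$ if its vector is not in the span of those already chosen. Then $|B_i|\le|I_t|$. The tests are Gaussian eliminations on $0/1$ matrices.

Consider any partial plan $\sigma o$ of length $i$. By induction, $\Phi_t(\sigma)=\sum_\tau\alpha_\tau\Phi_t(\tau)$, where each $\tau$ lies in $B_{i-1}$ and is no more expensive than $\sigma$. Applying $T_o$ gives
$$\Phi_t(\sigma o)=\sum_\tau\alpha_\tau\Phi_t(\tau o).$$
Each $\tau o$ is no more expensive than $\sigma o$. By the scanning rule, its vector is spanned by the vectors of members of $B_i$ that are no more expensive than $\tau o$. This completes the induction, and we take $B=B_n$.

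By (1), the weighted sum is obtained from the vector of the empty partial plan by applying, for each voter in turn, the map $\sum_o w(o)T_o$. All numbers that occur have polynomial length. ∎

Next we pass from margins to outcomes. For $S\subseteq E$ let $\psi_t(S)$ be the $0/1$ vector, indexed by the sets $J\subseteq E$ with $|J|\le t$, whose entry at $J$ is $1$ iff $J\subseteq S$. For a plan $\sigma$ we have
$$\psi_t(C(\sigma))_J=\sum_{z\in\{1,\dots,n\}^J}\Phi_t(\sigma)_{J,z}.$$
Hence there is a linear map $Q$ such that
$$\psi_t(C(\sigma))=Q\,\Phi_t(\sigma).\tag{2}$$

**Lemma 3.2.** *Let $\rho_t$ be the rank of the family $(\psi_t(S))_{S\in\mathcal R}$. Then $\rho_t=|\mathcal R|$ for all $t\ge\delta$. Moreover, $\rho_t=\rho_{t+1}$ implies $\rho_t=|\mathcal R|$.*

*Proof.* For $u\in E$ let $x_u:\mathcal R\to\{0,1\}$ indicate whether an outcome contains $u$. Let $P_t$ be the space spanned by the functions $x_J=\prod_{u\in J}x_u$ with $|J|\le t$. Since row rank equals column rank, $\rho_t=\dim P_t$. The functions $x_J$ for all $J\subseteq E$ together span all functions on $\mathcal R$.

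If $|J|>\delta$, then some $J'\subseteq J$ is not a trace of $\mathcal R$. Therefore
$$\prod_{u\in J'}x_u\prod_{u\in J\setminus J'}(1-x_u)=0\quad\text{on }\mathcal R.$$
Expanding this identity expresses $x_J$ by monomials of smaller degree. So $P_\delta$ contains all functions, which is the first claim.

If $P_t=P_{t+1}$, then $P_t$ is stable under multiplication by each $x_u$. As it contains the constant $1$, it contains every $x_J$. This is the second claim. ∎

The second claim is a stopping rule, so the algorithm need not know $\delta$.

**Theorem 3.1.** *There is a deterministic algorithm that, given only a control scheme, lists $\mathcal R$ in time $L^{O(\delta+1)}$. For each $S\in\mathcal R$ it also returns a cheapest plan with outcome $S$ and the total weight $W(S)$ of all plans with outcome $S$.*

*Proof.* Apply Lemma 3.1 for $t=0,1,2,\dots$. By (2), $\rho_t$ is the rank of the vectors $\psi_t(C(\tau))$ with $\tau\in B$, so it can be computed. Take the first $t$ with $\rho_t=\rho_{t+1}$, and the set $B$ computed for this $t$. By Lemma 3.2 we have $t\le\delta$, and the vectors $\psi_t(S)$, $S\in\mathcal R$, are linearly independent.

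Let $\sigma$ be any plan. By Lemma 3.1 and (2), $\psi_t(C(\sigma))$ is a combination of vectors $\psi_t(C(\tau))$ with $\tau\in B$ no more expensive than $\sigma$. By linear independence, one of these $\tau$ satisfies $C(\tau)=C(\sigma)$. Thus $B$ contains a cheapest plan for every outcome.

Finally, the numbers $W(S)$ satisfy
$$\sum_{S\in\mathcal R}W(S)\,\psi_t(S)=Q\sum_\sigma w(\sigma)\Phi_t(\sigma).$$
The right-hand side has been computed, and by independence this linear system has a unique solution. ∎

As a small example, suppose that each voter ranks at most one rival above $a^*$. Then at most one rival can dominate $a^*$. The condition that $a^*$ is undominated is a conjunction of $|A|-1$ inequalities, but on $\mathcal R$ its indicator is the linear polynomial $1-\sum_{c\ne a^*}x_{(c,a^*)}$. The algorithm exploits all identities of this kind without having to know them.

**Corollary 3.1.** *Consider elections over a domain $D$ with $\mu(D,E)\le d$, where $E$ is given, and a winning condition that can be evaluated from $C\cap E$ in polynomial time. Then control by deleting or adding voters, including the priced and counting versions, is solvable in time $L^{O(d+1)}$.*

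*Proof.* Give each voter who may be deleted or added two options, voting and abstaining, and put the price on the one that changes the status quo. Every other voter has one option. By Lemma 2.1, $\delta=O(d+1)$. We list $\mathcal R$ and test each outcome.

For counting, give each change the weight $y$ and all other options the weight $1$. The total weight of the winning outcomes is a polynomial in $y$ of degree at most $n$, and its coefficient of $y^k$ is the required number. We obtain it by interpolation from $y=0,\dots,n$. ∎

The same argument covers bribery with explicitly listed replacement ballots from $D$. With probabilities as weights, it gives the exact chance of winning when voters turn out independently.

## 4 Control of Condorcet Voting without Large Caterpillars

We now determine the local McGarvey number of a closed domain.

**Definition 4.1.** Let $c_1,\dots,c_s$ and $c_{s+1}=a^*$ be alternatives. For $U\subseteq\{c_1,\dots,c_s\}$, the ballot $\langle U\rangle$ lists first the members of $U$ by increasing index, then $a^*$, and then the remaining alternatives by decreasing index. The *caterpillar* $\mathrm{Cat}_s$ consists of these $2^s$ ballots. The *caterpillar number* $\kappa(D)$ is the largest $s$ such that some restriction of $D$ equals $\mathrm{Cat}_s$ up to renaming.

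Equivalently, for all $j<l\le s+1$,
$$\langle U\rangle\text{ ranks }c_j\text{ above }c_l\iff c_j\in U.\tag{3}$$
So the dominance relation of an odd election over $\mathrm{Cat}_s$ is $\langle U\rangle$, where $U$ consists of the alternatives that a majority ranks above $a^*$. In particular, $\mathrm{Cat}_s$ is closed.

**Lemma 4.1.** *If $D$ is closed, then $\lambda(D)=\kappa(D)$.*

*Proof.* The domain $\mathrm{Cat}_s$ shatters the pairs $(c_j,a^*)$ with $j\le s$, so $\lambda(D)\ge\kappa(D)$.

Conversely, let $D=D^{\mathrm{maj}}$ shatter $s$ pairs in $E_a$. A shattered set cannot contain both a pair and its transpose, and it stays shattered if a pair is replaced by its transpose. So there is a set $J$ of $s$ rivals such that every subset of $J$ is, in some ballot, exactly the part of $J$ above $a$. Number $J$ as $c_1,\dots,c_s$ in the order of a ballot that ranks all of $J$ above $a$.

Let $c=c_j$ and $c'=c_l$ with $j<l$, and restrict $D$ to $\{a,c,c'\}$. The orders $cc'a$, $cac'$ and $c'ac$ occur. A closed domain cannot contain all three rotations of an order, since their dominance relation is a cycle. Because $cc'a$ and $c'ac$ occur, $acc'$ does not. Some ballot ranks both rivals below $a$, so $ac'c$ occurs. Because $ac'c$ and $cac'$ occur, $c'ca$ does not.

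In the four orders that occur, $c$ is above $c'$ exactly when $c$ is above $a$. By (3), the restriction of $D$ to $J\cup\{a\}$ is $\mathrm{Cat}_s$. ∎

**Theorem 4.1.** *Consider elections over a closed domain $D$ with $\kappa(D)\le d$, and either of the two winning conditions. Then control by deleting or adding voters, including the priced and counting versions, is solvable in time $L^{O(d+1)}$.*

*Proof.* Both conditions depend only on $C\cap E_{a^*}$, and Lemma 4.1 gives $\mu(D,E_{a^*})\le d$. Now apply Corollary 3.1. ∎

Two families of examples show the range of this theorem.

A domain is *peak-pit* if in every triple of alternatives some member is never first or some member is never last. Single-peaked and single-crossing domains are of this kind. Fix one such condition for each triple, and let $D$ consist of all ballots that obey them. An odd election over $D$ has a linear dominance relation by Sen's value restriction criterion (see [15, Theorem 1]). Each condition forbids two comparisons from holding together, and any two majorities share a voter, so this relation obeys the conditions too. Thus $D$ is closed. In $\mathrm{Cat}_2$ each alternative is first in some ballot and last in another, so $\kappa(D)\le1$. Hence Theorem 4.1 covers all peak-pit elections.

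A *group-separable* domain consists of the leaf orders of an ordered tree in which the list of children of each inner node may be reversed. Each comparison depends on the reversal at a single node, so the domain is closed. The comparisons involving $a$ depend only on the ancestors of $a$. Hence $\kappa$ is at most the height of the tree.

For unpriced deletion, the problem studied in [5], the exponent can be made independent of $d$.

**Theorem 4.2.** *There is a computable function $f$ such that, for either of the two winning conditions, control by deleting voters is solvable in time $f(d)\,L^{O(1)}$, given $d\ge1$ and an election over a closed domain $D$ with $\kappa(D)\le d$.*

*Proof.* For a rival $c$, let $S_c$ be the set of voters who rank $c$ above $a^*$. A set $X$ of $K$ retained voters is successful iff $|X\cap S_c|\le\theta$ for all $c$. Here $\theta=\lfloor(K-1)/2\rfloor$ for Condorcet winners and $\theta=\lfloor K/2\rfloor$ for uncovered alternatives.

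*Reduction to sparse instances.* Suppose $S_c\cup S_{c'}=N$, where $c=c'$ is allowed. A successful $X$ satisfies $|X\cap S_c|+|X\cap S_{c'}|\le|X|$ and therefore avoids $S_c\cap S_{c'}$. We discard these voters, and repeat until no two intersecting sets cover the remaining voters. Then we keep just one rival for each inclusion-maximal set $S_c$, since the other constraints are implied.

Let $J$ be the set of kept rivals that some fixed remaining voter ranks above $a^*$. Their sets intersect, are pairwise incomparable, and no one or two of them cover the remaining voters. So on any one or two members of $J$, every pattern of being above or below $a^*$ occurs in $D$.

By induction, every pattern then occurs on every subset $J'$ of $J$ (this is the argument of [2]). Indeed, if $|J'|\ge3$, choose three members of $J'$. For each of them take a ballot that shows the desired pattern on the rest of $J'$. The dominance relation of these three ballots lies in $D$ and shows the whole pattern. Lemma 4.1 now gives $|J|\le d$, so each voter belongs to at most $d$ kept sets.

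Put $q=2^{4d}$ and $g=q^2\,q!+4d+1$. We decide for each $K$ whether a successful set of size $K$ exists. The case $K=0$ is checked directly.

*Case $1\le K<4g+4$.* A set of $K$ voters meets at most $dK$ sets $S_c$. By [1], in time $2^{O(dK)}L^{O(1)}$ one can construct a family of colourings of the rivals with $dK$ colours such that every set of at most $dK$ rivals is coloured injectively by some member. For each colouring, group the voters by the multiset of colours of the kept rivals they rank above $a^*$. Try all ways of prescribing how many of the $K$ voters come from each group. Accept if the groups are large enough and no colour occurs more than $\theta$ times in total.

An accepted choice is successful. Conversely, a successful set leads to acceptance under a colouring that is injective on the rivals whose sets it meets. The number of choices per colouring is bounded in terms of $d$.

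*Case $K\ge4g+4$.* Write $x(S)=\sum_{i\in S}x_i$ and consider the linear program
$$x\in[0,1]^N,\qquad x(N)=K,\qquad x(S_c)\le\theta\ \text{ for all kept }c.$$
If it is infeasible, reject. Otherwise compute a vertex $x$ and let $H=\{c\mid x(S_c)\ge K/4\}$. Since $\sum_c x(S_c)\le dK$, we have $|H|\le4d$. Since $\theta\ge K/2-1\ge K/4$, every rival with a tight constraint lies in $H$. So $x$ has at most $4d+1$ fractional entries.

Let the *type* of voter $i$ be $\{c\in H\mid i\in S_c\}$, and let $n_T$ be the number of voters of type $T$. The system
$$0\le y_T\le n_T,\qquad \sum_Ty_T=K,\qquad \sum_{T\ni c}y_T\le\theta\quad(c\in H)$$
has at most $q$ variables. Summing $x$ over each type gives a real solution $y^*$, and every successful set gives an integer solution.

We use the proximity theorem of [9]: if a system of linear inequalities has an integer solution and an integer matrix with at most $q$ columns and subdeterminants at most $\Delta$ in absolute value, then every real solution is within $q\Delta$ of an integer solution in each coordinate. Here $\Delta\le q!$. So we search the integer points within this distance of $y^*$, and reject if none is a solution.

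If we find a solution $y$, start from the set $\{i\mid x_i=1\}$. Adding or removing at most $g$ voters turns it into a set $X$ with type counts $y$. The constraints for $c\in H$ hold. For $c\notin H$ we have
$$|X\cap S_c|<K/4+g\le K/2-1\le\theta.$$
Thus $X$ is successful. ∎

## 5 Control is Hard if All Caterpillars Occur

In a caterpillar, the set of rivals above $a^*$ can be chosen freely for each voter. Following the idea of [11], we use this to encode a hard problem. We need a reduction that handles both winning conditions as well as counting.

**Lemma 5.1.** *For elections over caterpillars and either of the two winning conditions, control by deleting voters and control by adding voters are NP-hard, and their counting versions are #P-hard.*

*Proof.* Let $G$ be a graph with $r$ vertices, and let $2\le k\le r$. The rivals are $c_0$ and one alternative $c_e$ for each edge $e$, arranged on the caterpillar in any order. For deletion we use the following ballots $\langle U\rangle$:

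1. for each vertex $v$, one ballot with $U=\{c_0\}\cup\{c_e\mid v\notin e\}$;
2. $r-k$ ballots with $U=\emptyset$;
3. one ballot in which $U$ consists of all $c_e$.

The margin of $(c_0,a^*)$ is $k-1$, and that of each $(c_e,a^*)$ is $k-3$.

Suppose that $a^*$ is undominated after deleting $y$ vertex voters and $z$ other voters, where $y+z\le k$. The margin of $c_0$ gives $k-1-y+z\le0$. Hence $z=0$ and $y\in\{k-1,k\}$. If $h_e$ endpoints of $e$ are deleted, the new margins of $c_0$ and $c_e$ over $a^*$ are
$$k-1-y\qquad\text{and}\qquad k-3-y+2h_e.\tag{4}$$
The second is at most $0$, so $h_e\le1$. The deleted vertices therefore form an independent set of size $k-1$ or $k$. Conversely, deleting an independent set of size $k$ makes all margins in (4) negative, so $a^*$ becomes a Condorcet winner.

Thus, under either condition, the successful sets of size $k$ are exactly the independent sets of size $k$. Counting these is #P-hard. For the decision problem, let $G$ consist of two disjoint copies of a graph $G'$ and let $k=2k'$. Then $G$ has an independent set of size $k-1$ iff it has one of size $k$, and this holds iff $G'$ has one of size $k'$. This proves NP-hardness.

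For adding voters, register $k-2$ ballots in which $U$ contains all rivals and one ballot with $U=\{c_0\}$. For each vertex $v$, the pool contains the ballot with $U=\{c_e\mid v\in e\}$. After $y$ vertex voters are added, the margins are again given by (4), and the same argument applies. ∎

We can now state the first dichotomy.

**Theorem 5.1.** *Let $\mathcal D$ be a hereditary class of closed Condorcet domains. Consider control of $\mathcal D$-elections by deleting or by adding voters, under either of the two winning conditions.*

*(a) If $\mathrm{Cat}_s\notin\mathcal D$ for some $s$, then the problem and its priced and counting versions are solvable in polynomial time.*

*(b) Otherwise the problem is NP-hard and its counting version is #P-hard.*

*Proof.* The domain $\mathrm{Cat}_s$ is a restriction of every larger caterpillar. So in case (a) we have $\kappa(D)<s$ for all $D\in\mathcal D$, and Theorem 4.1 applies. Case (b) is Lemma 5.1. ∎

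The theorem holds unchanged for every rule that elects exactly the undominated alternatives whenever $C$ is transitive, such as the Schwartz set and maximin.

## 6 Control with Arbitrary Winning Conditions

A general-purpose tool receives the winning condition together with the election. We now classify this task on all hereditary classes, including those with majority cycles.

**Definition 6.1.** *Generic control* is the following problem.

- *Input:* An election, a number $k$, and a Boolean circuit whose inputs are entries $C_{a,b}$ of the dominance relation.
- *Question:* Can the circuit be made true by deleting at most $k$ voters?

In *local generic control*, the input also contains an alternative $a^*$, and the circuit reads only entries in $E_{a^*}$.

A large McGarvey number does not immediately give a reduction, because the elections that witness it might be huge or hard to find. The next lemma shows that, on a subset of the pairs, McGarvey's device of two almost cancelling ballots is always available. It is a Ramsey argument in the spirit of [3]. We write $\mathbf 1$ for the all-ones vector and $\mathbf e_j$ for the unit vectors.

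**Lemma 6.1.** *For every $t$ there is an $s$ with the following property. Let $V\subseteq\{-1,1\}^s$, and suppose that every open orthant contains a non-negative combination of members of $V$. Then there are $t$ coordinates, a sign $\varepsilon\in\{-1,1\}$ and vectors $z,x_1,y_1,\dots,x_t,y_t\in V$ that satisfy, on these coordinates,*
$$z=-\varepsilon\mathbf 1,\qquad x_j+y_j=2\varepsilon\,\mathbf e_j\quad(1\le j\le t).$$

*Proof.* The hypothesis is preserved when we restrict to a subset of the coordinates. Some combination is positive everywhere, so some member of $V$ equals $1$ on at least half of the coordinates. We restrict to these and repeat with the opposite sign. On the remaining coordinates, of which there are at least $s/4$, the set $V$ contains both $\mathbf 1$ and $-\mathbf 1$.

Say that $V$ has *spikes* if, on some $t$ coordinates and for some sign $\varepsilon$, it contains all the vectors $\varepsilon(2\mathbf e_j-\mathbf 1)$. In that case we take these as the $x_j$, put $y_j=\varepsilon\mathbf 1$ and $z=-\varepsilon\mathbf 1$, and are done.

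For $i<j$, some combination is negative at $i$ and positive at $j$. So some $p^{ij}\in V$ has the signs $(-,+)$ at these two positions. Likewise, some $q^{ij}\in V$ has the signs $(+,-)$. Colour each triple $i<j<l$ by the signs $p^{jl}_i,\,p^{il}_j,\,p^{ij}_l$ and the three corresponding signs for $q$. If $s$ is large enough, Ramsey's theorem gives $2t+1$ coordinates all of whose triples have the same colour. Number them $1,\dots,2t+1$. On them,
$$p^{ij}=(\alpha,\dots,\alpha,\ \underset{i}{-},\ \beta,\dots,\beta,\ \underset{j}{+},\ \gamma,\dots,\gamma),$$
with signs $\alpha,\beta,\gamma$ that do not depend on $i$ and $j$. In the following four cases we obtain spikes.

| Signs | Coordinates | Vectors, for $1\le j\le t$ |
|---|---|---|
| $\alpha=\gamma=-$ | $2,4,\dots,2t$ | $p^{2j-1,\,2j}$ |
| $\alpha=\gamma=+$ | $2,4,\dots,2t$ | $p^{2j,\,2j+1}$ |
| $\alpha=\beta=+$, $\gamma=-$ | $1,\dots,t$ | $p^{j,\,2t+1}$ |
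| $\alpha=+$, $\beta=\gamma=-$ | $2,\dots,t+1$ | $p^{1,\,j+1}$ |

So we may assume $\alpha=-$ and $\gamma=+$. By the same argument with all signs reversed, we may assume that $q^{ij}$ is positive before $i$ and negative after $j$.

Now use the $t$ even coordinates. The vector $x_j=p^{2j-1,\,2j}$ is negative before the $j$-th of them and positive from there on. The vector $y_j=q^{2j,\,2j+1}$ is positive up to and including the $j$-th and negative afterwards. Hence $x_j+y_j=2\mathbf e_j$, and we take $\varepsilon=1$ and $z=-\mathbf 1$. ∎

This yields the second dichotomy.

**Theorem 6.1.** *Let $\mathcal D$ be any hereditary class of domains. Generic control of $\mathcal D$-elections is solvable in polynomial time if $\mu$ is bounded on $\mathcal D$, and is NP-hard otherwise. The same holds for local generic control with $\lambda$ in place of $\mu$.*

*Proof.* The bounded cases follow from Corollary 3.1. So let $\mu$ be unbounded. We apply Lemma 6.1 to the margin vectors of single ballots on a large shattered set of pairs. For each $t$, this gives a domain in $\mathcal D$, pairs $(a_1,b_1),\dots,(a_t,b_t)$, a sign $\varepsilon$ and ballots $z,x_1,y_1,\dots,x_t,y_t$ whose margins on these pairs are as in the lemma. We restrict the ballots to the alternatives $a_j,b_j$, which need not all be distinct, and call the result a *$t$-gadget*. By heredity, its ballots form a $\mathcal D$-election, and every non-empty subset of its indices induces a gadget.

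We first show that gadgets can be constructed in polynomial time. Let the *shape* of a triple $i<j<l$ of indices record

- the sign $\varepsilon$,
- the equalities among $a_i,b_i,a_j,b_j,a_l,b_l$, and
- the orders of these alternatives in the ballots $z,x_i,y_i,x_j,y_j,x_l,y_l$,

where indices are named only by their position in the triple. There are finitely many shapes. By Ramsey's theorem, there are arbitrarily large gadgets in which all triples have the same shape. One shape serves for infinitely many $t$, and hence for all $t\ge3$.

An equality between two alternatives involves at most two indices, and a comparison of two alternatives in a ballot involves at most three. So this one shape determines a $t$-gadget up to renaming. An algorithm that contains the shape as a constant can write the gadget down in time polynomial in $t$.

Now let $\varphi$ be a Boolean formula in $t\ge3$ variables. We output the $2t+1$ ballots of the gadget, the bound $k=2t+1$, and the circuit $\varphi(C_{a_1,b_1},\dots,C_{a_t,b_t})$. If $\varphi$ is unsatisfiable, no deletion succeeds. Conversely, for any $J\subseteq\{1,\dots,t\}$ we may retain $z$ together with all $x_j,y_j$ for $j\in J$. The margin of $(a_j,b_j)$ is then $\varepsilon$ for $j\in J$ and $-\varepsilon$ otherwise. So every truth assignment is attainable, and the instance is positive iff $\varphi$ is satisfiable.

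If $\lambda$ is unbounded, we start from shattered pairs with a common second component. Then all $b_j$ coincide, we take this alternative as $a^*$, and the proof is the same. ∎

When $\mu$ is bounded, Corollary 3.1 applies to every choice set that can be computed from $C$ in polynomial time, such as the uncovered set, the top cycle or the Copeland set. It applies both to making $a^*$ win and to preventing this.

For example, suppose all ballots are within $q\ge1$ adjacent swaps of a common order. Then fewer than $2q$ pairs can be reversed by majorities at the same time, so $\mu<2q$, although cycles occur for $q\ge2$.

The two versions of Theorem 6.1 have different boundaries. Single-peaked domains have $\lambda\le1$ but unbounded $\mu$. To see the latter, take the axis $l_t,\dots,l_1,r_1,\dots,r_t$. A voter may rank the blocks $\{l_1,r_1\},\dots,\{l_t,r_t\}$ in this order and arrange each block freely.

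## 7 Boolean Decision Diagrams Can Be Large

The specifications of [5] first compute the family of all voter sets $X$ for which $a^*$ wins, and then select its largest members. We show that an ordered BDD for this family, with one variable per voter, can be exponentially large even when our algorithm is polynomial.

**Theorem 7.1.** *For every $\ell\ge3$ there is an election with $9\ell^2$ voters and $6\ell+1$ alternatives, over a closed domain $D$ with $\kappa(D)=\mu(D)=2$, such that the following holds. For either of the two winning conditions and every variable order, an ordered BDD for the family of successful voter sets has at least $\binom{2\ell}{\ell}$ nodes.*

*Proof.* The rivals are the vertices of the complete bipartite graph with $3\ell$ vertices on each side. Let $D$ consist of the caterpillar ballots $\langle U\rangle$ in which $U$ is a clique, that is, empty, a vertex or an edge. Any two majorities share a voter, so the rivals that dominate $a^*$ always form a clique. Hence $D$ is closed. By (3), each comparison depends on whether one particular rival lies in $U$. Since $|U|\le2$, this gives $\mu(D)\le2$. An edge together with $a^*$ induces $\mathrm{Cat}_2$, so $\kappa(D)=\mu(D)=2$.

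The election has one voter with ballot $\langle e\rangle$ for each edge $e$. Fix an order of the voters, and let $P$ be its shortest prefix that contains a matching $M$ of size $2\ell$. Then $M$ is a maximum matching of $P$. By König's theorem, $P$ has a vertex cover of size $2\ell$, and each edge of $M$ has exactly one endpoint outside this cover. Such an endpoint lies on at most $2\ell$ edges of $P$, and hence on at least $\ell$ edges outside $P$.

Let $M_1$ and $M_2$ be distinct $\ell$-element subsets of $M$. Choose an edge in $M_1\setminus M_2$, let $v$ be its endpoint outside the cover, and let $Z$ consist of $\ell-1$ edges at $v$ that are not in $P$. Both $M_1\cup Z$ and $M_2\cup Z$ contain $2\ell-1$ voters.

In $M_1\cup Z$, exactly $\ell$ voters rank $v$ above $a^*$, so $a^*$ is dominated and does not win. In $M_2\cup Z$, each rival is above $a^*$ for at most $\max\{\ell-1,2\}=\ell-1$ voters, so $a^*$ is a Condorcet winner. Thus the $\binom{2\ell}{\ell}$ subsets of $M$ of size $\ell$, read as assignments to the variables in $P$, lead to pairwise different nodes. ∎

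## 8 Conclusion

We have shown that one generic algorithm exploits the structure of an election without being given a description of it. On hereditary classes of closed Condorcet domains, it solves voter control for Condorcet winners and for uncovered alternatives in polynomial time, except when all caterpillars occur and the problem is NP-hard. On arbitrary hereditary classes, it solves every case of generic control that is not NP-hard. This supports the view of [5] that control can be solved without domain knowledge. Theorem 7.1 shows, however, that an ordered BDD of all successful voter sets cannot give the same guarantee. Our bounds are asymptotic, and we have not implemented the algorithm.

It remains open to classify control for a fixed winning condition on domains that are not closed. The boundary is different there. Two-crossing domains realize every tournament, so generic control is NP-hard on them by Theorem 6.1, yet producing a Condorcet winner by deleting voters is polynomial [8].
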